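# Gradient Descent Learns One-hidden-layer CNN with Many Kernels: The Output Layer Tells Them Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a one-hidden-layer ReLU convolutional network with many unknown kernels and an unknown output layer from Gaussian inputs. Du, Lee, Tian, Póczos and Singh analyzed randomly initialized gradient descent for one kernel on non-overlapping patches, and left multiple kernels open. We prove that layer-wise gradient descent on the squared loss, with weight decay and random restarts, learns a generic network in polynomial time and from polynomially many samples, provided the input has enough patches. The kernels may be strongly correlated, their number may be any fixed polynomial in the kernel size, and the patches may overlap with any stride. No tensor initialization is used. Each run trains the output layer of a student with a smooth activation, and then its kernels. We determine the result of a run: it is a combination of teacher kernels, dominated by any kernel that is almost orthogonal to the direction of least initial variance.

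## 1 Introduction

Convolutional neural networks (CNN) are trained by gradient methods from random weights, and training routinely produces a bank of distinct filters. These filters are correlated, act on overlapping patches, and often outnumber the pixels in a patch. Optimization theory does not yet explain how gradient steps can separate them.

With Gaussian inputs and labels from a teacher network, the single-kernel problem is well understood. Brutzkus and Globerson (2017) treated non-overlapping patches with a known output layer. Du et al. (2018) allowed an unknown output layer and showed that random restarts overcome a spurious local minimum. For several kernels, the guarantee of Zhong et al. (2017) starts gradient descent near the answer, at a point computed by tensor decomposition. Du et al. therefore raised the following question.

> *When can gradient descent from a random start learn a CNN with multiple kernels?*

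We show that it can for generic teachers, even with many more kernels than dimensions and with overlapping patches.

Let $x$ be a standard Gaussian vector. Its $k$ patches, of size $p$ and stride $s\in\{1,\dots,p\}$, are $Z_i=(x_{(i-1)s+1},\dots,x_{(i-1)s+p})$. The teacher is

$$f^*(x)=\sum_{i=1}^k\sum_{r=1}^m A^*_{ir}\,\sigma(\langle w_r^*,Z_i\rangle),\qquad \sigma(t)=\max\{t,0\},\quad \|w_r^*\|=1 .$$

The label $y$ is $f^*(x)$ plus independent mean-zero noise. The model of Du et al. is the noiseless case with $m=1$ and $s=p$. We use the squared loss with the output bias at its optimal value,

$$\ell(f)=\tfrac12\operatorname{Var}\big(y-f(x)\big).$$

The student is a CNN with $n$ kernels and a smooth activation $\psi$, such as a shifted softplus:

$$f(x;W,A)=\sum_{b=1}^N\sum_{j=1}^n A_{bj}\,\psi(\langle w_j,z_b\rangle).$$

Here $w_j$ is the $j$-th row of $W$, and $z_1,\dots,z_N$ are disjoint windows of the input. If the teacher's patches do not overlap, the windows are those patches. Otherwise they are less than three times as long (Section 3).

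> **Algorithm 1: One run of layer-wise gradient descent**
>
> 1. Draw a uniform unit vector $u$ and standard Gaussian vectors $\xi_1,\dots,\xi_n$, independently. Put $B=I-(1-\delta)uu^\top$. Initialize $w_j^0=\tau B\xi_j$ and $A=0$.
> 2. (Phase I) Repeat $T_1$ times: $A\leftarrow A-\eta_1(\nabla_A\ell+\lambda_1A)$.
> 3. (Phase II) Repeat $T_2$ times: $W\leftarrow W-\eta_2(\nabla_W\ell+\lambda_2W)$.
> 4. Crop every kernel to its $p$ central entries and return the one of largest norm.

**Main Contributions.** First, we describe the outcome of Algorithm 1 for every $u$ (Theorem 4.1). If $u$ happens to be almost orthogonal to exactly one teacher kernel, the run returns that kernel.

Second, we show that polynomially many restarts find all the kernels. Fitting an output layer on them gives a ReLU CNN with small error, which has only $2m$ kernels in the non-overlapping case (Theorem 4.2). The assumptions hold after a small random perturbation of any teacher with enough patches and $m\le p^{O(1)}$ (Corollary 4.3). To our knowledge, no earlier polynomial-time guarantee for gradient descent on the squared loss from a random start covers a growing number of strongly correlated neurons, even linearly independent ones.

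Third, we show that the same algorithm returns only a mixture of the kernels if the teacher uses average pooling (Theorem 4.4). The position-dependent output layer is what makes the method work:

> *An unknown output layer lets gradient descent separate kernels that are neither orthogonal nor linearly independent.*

**Technical Insights.** Consider non-overlapping patches. Phase I is linear in the labels, so it ends at $A\approx A^*C$. Row $r$ of $C$ holds the coefficients with which the initial features imitate the $r$-th teacher neuron. These features barely depend on $\langle u,z\rangle$. The row must therefore be large, unless $w_r^*$ is almost orthogonal to $u$.

In Phase II, weight decay keeps the student nearly linear. Gradient descent then finds the least-norm solution of $AW\propto A^*W^*$. If $A^*$ has full column rank, it cancels and leaves $W\propto C^+W^*$. The pseudo-inverse turns the one small row of $C$ into the one large column of $C^+$. Thus $W$ is close to a rank-one matrix whose rows are multiples of $w_r^*$.

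**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the theorems, Section 5 presents the key lemmas, and Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Related Works

**Learning by other algorithms.** Moment methods learn one-hidden-layer networks with linearly independent weights (Janzamin et al., 2015; Bakshi et al., 2019). Awasthi et al. (2021) need only linearly independent tensor powers, which is the kind of condition we use. Diakonikolas et al. (2026) learn positive combinations of ReLUs in fully polynomial time. Ge et al. (2018) run gradient descent on a specially designed objective. Our contribution concerns what training on the ordinary squared loss can do, rather than learnability as such.

Two ideas from this literature are ancestors of our argument. A random direction separates tensor components in Jennrich's algorithm (Leurgans et al., 1993). Ge et al. (2019) use a full-rank output layer to isolate single neurons of a vector-valued network.

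**Convolutional teachers.** Cao and Gu (2019) and Zhou et al. (2019) studied sample complexity and injected noise in the single-kernel model. For one kernel with overlap, Goel et al. (2018) gave a modified update rule under average pooling. Du and Goel (2018) also learned the output layer when $s>p/2$, and named multiple filters as the next step.

**Gradient descent with several teacher neurons.** Global analyses with a growing number of neurons assume exact or approximate orthogonality (Li et al., 2020; Oko et al., 2024; Ren et al., 2025). Layer-wise training is a standard device for targets with a constant number of relevant directions (Damian et al., 2022; Abbe et al., 2023). Those works train the first layer first, and we use the opposite order. Our treatment of Phase I builds on the known fact that smooth features with small weights act like polynomials (Driscoll and Fornberg, 2002; Andoni et al., 2014).

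**Local minima and correlated neurons.** Spurious local minima occur even for orthonormal teachers (Safran and Shamir, 2018). Under the correlation loss, the average of equiangular teacher directions can become a local minimum once their inner products exceed order $1/m$ (Şimşek et al., 2025). Under the squared loss, Li et al. (2026) analyzed two ReLU neurons at an acute angle.

## 3 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a homogeneous polynomial $P(w)=\langle T,w^{\otimes i}\rangle$ with $T$ symmetric, we set $\|P\|=\|T\|$.

**Windows and components.** Let $h=\lceil p/s\rceil-1$. Two patches overlap exactly when their indices differ by at most $h$, so $h=0$ is the non-overlapping case.

Group the first $N(4h+1)$ positions into $N=\lfloor k/(4h+1)\rfloor$ blocks of $4h+1$ consecutive positions. Let $i_b$ be the center of block $b$. The window $z_b$ consists of the $p+2hs$ coordinates covered by the patches $i_b-h,\dots,i_b+h$.

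A *component* is a pair $\nu=(t,r)$ with $|t|\le2h$ and $1\le r\le m$. It is *inner* if $|t|\le h$. Each component determines three vectors:

- $v_\nu$ is the kernel $w_r^*$ placed on patch $i_b+t$, padded with zeros and restricted to window $b$. It does not depend on $b$. It has norm at most one, and norm one if $\nu$ is inner.
- $\bar v_\nu\in\mathbb R^p$ consists of the central entries of $v_\nu$. It vanishes unless $\nu$ is inner, and $\bar v_{(0,r)}=w_r^*$.
- $a_\nu^*=(A^*_{i_b+t,r})_{b\le N}\in\mathbb R^N$ collects the corresponding output weights.

Let $H^*$ be the matrix with columns $a_\nu^*$. When $h=0$, the components are simply the kernels and $H^*=A^*$.

**Assumptions.** Fix an integer $d\ge1$. The learner knows an integer $D$ that bounds $p$, $k$, $m$, $\|A^*\|$ and the noise variance. We assume $p\ge2$ and the following.

- **(A1)** The matrix $G_{rr'}=\langle w_r^*,w_{r'}^*\rangle^d$ has smallest eigenvalue at least $1/D$.
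- **(A2)** $H^*$ has full column rank, with smallest singular value at least $1/D$.
- **(A3)** If $h>0$, the first and last entries of every $w_r^*$ have absolute value at least $1/D$.

For $d=1$, (A1) is quantitative linear independence. In general it allows up to $\binom{p+d-1}{d}$ kernels.

Let $q$ be the smallest even integer with $q\ge d+3$. We require $\psi$ to have bounded derivatives of orders $1,\dots,q+1$, with $\psi_i:=\psi^{(i)}(0)\ne0$ for $1\le i\le q$. The function $\log(1+e^{t+c})$ qualifies for all but finitely many $c$, because its derivatives are nonzero polynomials in the sigmoid.

**The loss.** Let $z$ be a standard Gaussian window. Let $\mathcal H$ be the space of square-integrable functions of $z$ modulo constants, with $\|F\|^2=\operatorname{Var}F(z)$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $q$. Define

$$f_\nu(z)=\mathbb E_{g\sim N(0,1)}\,\sigma\Big(\langle v_\nu,z\rangle+\sqrt{1-\|v_\nu\|^2}\,g\Big).$$

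**Lemma 3.1.** *For any $f=\sum_bF_b(z_b)$,*

$$\ell(f)=\frac12\sum_{b=1}^N\Big\|F_b-\sum_\nu H^*_{b\nu}f_\nu\Big\|^2+\text{const}.$$

*Moreover, $\mathbb E[f_\nu(z)z]=v_\nu/2$ and $\Pi f_\nu=\sum_{i=1}^q\pi_{\nu i}\langle v_\nu,z\rangle^i$. The coefficients $\pi_{\nu i}$ are bounded in terms of $q$, and $\pi_{\nu q}=\mu/q!$ for a constant $\mu\ne0$ depending only on $q$.*

**Parameters.** By enlarging $D$, we may assume that it exceeds a constant depending on $d$ and $\psi$. We write $X\lesssim Y$ if $X\le D^{cq}Y$ for an absolute constant $c$. For a large absolute integer $C_0$, set

$$\delta=D^{-C_0q},\qquad \tau=\delta^{2q+6},\qquad n=D^{2q+2},\qquad \zeta=\tau^{2q+1}.$$

The constants $c$ never depend on $C_0$. So any fixed positive power of $\delta$ outweighs the factors hidden in $\lesssim$.

The step sizes and weight decays are as follows, and stage $i$ runs for $T_i=1/(\eta_i\lambda_i\delta)$ steps.

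| Stage | $\eta_i$ | $\lambda_i$ |
|---|---|---|
| 1 (Phase I) | $1$ | $\tau^{2q+1}$ |
| 2 (Phase II) | $\tau^{2q}\delta^{2q+1}$ | $\delta^2\tau^{-2q}$ |
| 3 (final fit) | $\delta$ | $\delta$ |

Every gradient may carry an arbitrary error of norm at most $\zeta$. This allowance covers minibatch gradients.

## 4 Main Result

Our first theorem describes a single run. For each component put

$$\kappa_\nu=\max\{1,\ |\langle u,v_\nu\rangle|/\delta\}\in[1,1/\delta].$$

**Theorem 4.1 (One run).** *Assume (A1)–(A3). With probability at least $1-e^{-D/2}$ over $\xi_1,\dots,\xi_n$, the following holds for every unit vector $u$. The matrix $\widehat W\in\mathbb R^{n\times p}$ of cropped kernels at the end of Algorithm 1 satisfies*

$$\Big\|\tau^{-q}\,\widehat W-\sum_{\nu\ \mathrm{inner}}c_\nu\bar v_\nu^\top\Big\|\lesssim\delta$$

*for some vectors $c_\nu\in\mathbb R^n$ with*

$$\kappa_\nu^{-q}\lesssim\|c_\nu\|\lesssim\kappa_\nu^{-1}.$$

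For a typical $u$, all the $\kappa_\nu$ are large and the run returns a very short vector. With probability $\Omega(\delta)$, a given teacher kernel has $\kappa_\nu=1$ and dominates the sum. Successful runs can therefore be recognized by the norm of their output.

> **Algorithm 2: Random restarts**
>
> 1. Run Algorithm 1 independently $R=\lceil\delta^{-5/4}\rceil$ times. Discard outputs of norm below $\tau^q\delta^{1/8}$ and normalize the rest.
> 2. Go through these vectors in order. Keep a vector unless it lies within $\delta^{1/10}$ of a kept vector or its negative.
> 3. Form a ReLU CNN of stride $s$ whose kernels are the kept vectors and their negatives. Train its output layer from zero by gradient descent with parameters $\eta_3,\lambda_3,T_3$. Return this network $\hat f$.

**Theorem 4.2 (Learning the network).** *Assume (A1)–(A3) and $D\ge1/\epsilon$. Run Algorithm 2 with population gradients, or with fresh minibatches of size $D^{O(d^3)}$. It takes $D^{O(d^3)}$ gradient steps, and with probability at least $1-1/D$:*

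*(a) At most $(2h+1)m$ vectors are kept. Every $w_r^*$ is within $\epsilon$ of a kept vector or its negative.*

*(b) $\operatorname{Var}(\hat f-f^*)\le\epsilon$.*

*(c) If $h=0$, exactly $m$ vectors $\hat w_1,\dots,\hat w_m$ are kept, one for each teacher kernel. The two output vectors attached to $\pm\hat w_r$ add up to the $r$-th column of $A^*$, with error at most $\epsilon$.*

The next corollary shows that the assumptions hold for generic teachers.

**Corollary 4.3 (Perturbed teachers).** *Fix $d$, and suppose*

$$p\ge2,\qquad m\le\binom{p+d-1}{d},\qquad k\ge(4h+1)^2m.$$

*Take any ReLU CNN of these dimensions with weights in $[-1,1]$. Add independent $N(0,\rho^2)$ noise to every weight, where $0<\rho\le1$. With probability at least $1-\theta$, Algorithm 2 learns the resulting network to error $\epsilon$, with time and sample size polynomial in $p,k,1/\rho,1/\theta,1/\epsilon$.*

Without overlap, it is enough to have as many patches as kernels.

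**Remark 1.** The algorithm does not need to know $m$. Its initialization has a rotation-invariant law, and its hyperparameters depend only on $d$ and $D$.

**Remark 2.** Theorem 4.1 and Theorem 4.2(a) use the ReLU only through its Hermite coefficients of orders $1$ and $q$. They hold for any fixed Lipschitz teacher activation for which these two coefficients are nonzero.

**Remark 3.** The training procedure differs from that of Du et al. The layers are trained in turn, the search uses a smooth activation, and one run succeeds with inverse-polynomial rather than constant probability. The exponents are large, and we do not claim that these parameter choices are practical.

### 4.1 Gradient Descent Can Return a Mixture of the Kernels

Assumption (A2) cannot simply be dropped. It fails, for example, when the teacher averages each of several channels over all positions.

**Theorem 4.4.** *Let $h=0$ and $A^*=a\gamma^\top$, and keep only the size bounds of Section 3. With probability at least $1-e^{-D/2}$, the output of Algorithm 1 is at distance $\lesssim\tau^q\delta$ from the span of $\sum_r\gamma_rw_r^*$.*

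Every run that passes the norm test then returns essentially the same mixture, whatever $u$ is.

## 5 Proof Sketch

Section 5.1 identifies the limits of the two phases. Section 5.2 explains why these limits single out one kernel.

### 5.1 Analysis of the Two Phases

Nothing in this subsection uses (A1)–(A3). We need one property of the random vectors.

**Lemma 5.1 (Initialization).** *With probability at least $1-e^{-D/2}$, all $\|\xi_j\|\le D$ and the following holds. For any symmetric tensors $S_1,\dots,S_q$ of orders $1,\dots,q$, there is $c\in\mathbb R^n$ with*

$$\sum_jc_j\xi_j^{\otimes i}=S_i\quad(1\le i\le q),\qquad \|c\|\lesssim\max_i\|S_i\|.$$

We work on this event from now on. The degree-$i$ Taylor term of an initial feature has size about $\tau^i$, and $\lambda_1$ lies between $\tau^{2q}$ and $\tau^{2q+2}$. So Phase I fits the teacher up to degree $q$ and ignores higher degrees.

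**Lemma 5.2 (Phase I).** *There are $\alpha_\nu\in\mathbb R^n$ such that, at the end of Phase I,*

$$\Big\|A-\sum_\nu a_\nu^*\alpha_\nu^\top\Big\|\le2,\qquad \|\alpha_\nu\|\lesssim(\kappa_\nu/\tau)^q,\tag{1}$$

$$\Big\|\psi_q\sum_j\alpha_{\nu j}\,(w_j^0)^{\otimes q}-\mu\,v_\nu^{\otimes q}\Big\|\lesssim\delta^3.\tag{2}$$

*In particular, $\|A\|\lesssim(\delta\tau)^{-q}$.*

The loss is not convex in $W$. However, the kernels stay in a region where weight decay dominates the nonlinear part of the gradient. Let

$$\beta_\nu=\arg\min_{\beta\in\mathbb R^n}\ \|\psi_1A\beta-a_\nu^*\|^2+\lambda_2\|\beta\|^2 .$$

**Lemma 5.3 (Phase II).** *At the end of Phase II,*

$$\Big\|W-\tfrac12\sum_\nu\beta_\nu v_\nu^\top\Big\|\lesssim\tau^q\delta .$$

### 5.2 Analysis of Kernel Selection

It remains to estimate $\|\beta_\nu\|$. Equation (2) is a quadrature rule: weighting the values of a degree-$q$ form at the initial kernels by $\alpha_\nu$ gives a fixed multiple of its value at $v_\nu$. We apply it to polynomials that isolate one component.

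**Lemma 5.4 (Isolating polynomials).** *Assume (A1) and (A3). For each inner $\nu$ there is a homogeneous polynomial $L_\nu$ of degree $q-1$ with $\|L_\nu\|\lesssim1$, $L_\nu(v_\nu)=1$, and $L_\nu(v_{\nu'})=0$ for all components $\nu'\ne\nu$.*

Multiplying $L_\nu(w)$ by $\langle u,w\rangle/\langle u,v_\nu\rangle$ preserves these values. It also makes the polynomial small at the initial kernels, which are almost orthogonal to $u$. This gives a short vector $\beta$ with $\psi_1A\beta\approx a_\nu^*$, unless $\langle u,v_\nu\rangle$ is itself small. In that case $\alpha_\nu$ is small by (1), and (A2) forces every such $\beta$ to be long.

**Lemma 5.5 (Selection).** *Assume (A1)–(A3). For every inner $\nu$,*

$$(\tau/\kappa_\nu)^q\lesssim\|\beta_\nu\|\lesssim\tau^q/\kappa_\nu .$$

Cropping removes the components that are not inner. Hence Lemmas 5.3 and 5.5 give Theorem 4.1 with $c_\nu=\beta_\nu/(2\tau^q)$. The polynomials appear only in the analysis, and the algorithm never forms them.

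## 6 Conclusion and Future Works

We proved that layer-wise gradient descent with random restarts learns generic one-hidden-layer CNNs with polynomially many kernels and any stride, given enough patches. The proof replaces orthogonality of the kernels by full rank of the output layer.

Several questions remain. Our argument does not cover average pooling or fully connected teachers with a scalar output, and Theorem 4.4 shows that they need a different mechanism. It is also unknown whether repeated alternation, or simultaneous training of the layers, raises the success probability of a run to a constant. Finally, we rely on the fact that a low-degree projection of a ridge function is again a ridge function under Gaussian inputs. A substitute for this fact would be a first step toward other distributions and deeper networks.

## References

- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
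- Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. COLT, 2014.
- Andoni, A., Panigrahy, R., Valiant, G., and Zhang, L. Learning polynomials with neural networks. ICML, 2014.
- Awasthi, P., Tang, A., and Vijayaraghavan, A. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.
- Bakshi, A., Jayaram, R., and Woodruff, D. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
- Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. Smoothed analysis of tensor decompositions. STOC, 2014.
- Brutzkus, A. and Globerson, A. Globally optimal gradient descent for a ConvNet with Gaussian inputs. arXiv:1702.07966, 2017.
- Cao, Y. and Gu, Q. Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059, 2019.
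- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- Damian, A., Lee, J., and Soltanolkotabi, M. Neural networks can learn representations with gradient descent. COLT, 2022.
- Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- Driscoll, T. and Fornberg, B. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl., 2002.
- Du, S. and Goel, S. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.
- Du, S., Lee, J., Tian, Y., Póczos, B., and Singh, A. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. ICML, 2018. arXiv:1712.00779.
- Ge, R., Kuditipudi, R., Li, Z., and Wang, X. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.
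- Ge, R., Lee, J., and Ma, T. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
- Goel, S., Klivans, A., and Meka, R. Learning one convolutional layer with overlapping patches. arXiv:1802.02547, 2018.
- Janzamin, M., Sedghi, H., and Anandkumar, A. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
- Leurgans, S., Ross, R., and Abel, R. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.
- Li, B., Li, M., Wu, D., and Wang, T. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
- Li, Y., Ma, T., and Zhang, H. Learning over-parametrized two-layer ReLU neural networks beyond NTK. arXiv:2007.04596, 2020.
- Oko, K., Song, Y., Suzuki, T., and Wu, D. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.
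- Ren, Y., Nichani, E., Wu, D., and Lee, J. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- Safran, I. and Shamir, O. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
- Şimşek, B., Bendjeddou, A., and Hsu, D. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. AISTATS, 2025.
- Zhong, K., Song, Z., and Dhillon, I. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.
- Zhou, M., Liu, T., Li, Y., Lin, D., Zhou, E., and Zhao, T. Towards understanding the importance of noise in training neural networks. arXiv:1909.03172, 2019.

## A Proofs of Section 3

**Proof of Lemma 3.1.** A patch meets window $b$ exactly when its index is within $2h$ of $i_b$, that is, when it belongs to block $b$. Each window is a union of patches from its own block, so the windows are disjoint and independent. Averaging over the coordinates outside window $b$ gives

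$$\mathbb E[y\mid z_b]=\text{const}+\sum_\nu H^*_{b\nu}f_\nu(z_b).$$

The loss formula follows from $\operatorname{Var}f=\sum_b\|F_b\|^2$ and $\operatorname{Cov}(y,f)=\sum_b\operatorname{Cov}(\mathbb E[y\mid z_b],F_b(z_b))$.

Expand $\sigma=\sum_i\mu_i\mathrm{He}_i/i!$ in monic Hermite polynomials. Integration by parts gives $\mu_1=1/2$, and $\mu_i=\mathrm{He}_{i-2}(0)/\sqrt{2\pi}$ for $i\ge2$. Since $q$ is even, $\mu:=\mu_q\ne0$. For $0<\|v\|\le1$,

$$\mathbb E_g\,\mathrm{He}_i\Big(\langle v,z\rangle+\sqrt{1-\|v\|^2}\,g\Big)=\|v\|^i\,\mathrm{He}_i\big(\langle v,z\rangle/\|v\|\big).$$

The right side is a monic polynomial of degree $i$ in $\langle v,z\rangle$, with coefficients bounded in terms of $i$. It lies in the degree-$i$ Hermite subspace. This proves the remaining claims, which are trivial if $v_\nu=0$. ∎

We use the following facts about ridge regression in all three stages. The norm of a linear map $\Phi$ is its operator norm.

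**Lemma A.1 (Useful inequalities).** *Let $\Phi$ be a linear map from a Euclidean space to a Hilbert space, and let $\lambda>0$. The minimizer $c$ of $\|\Phi c-g\|^2+\lambda\|c\|^2$ is linear in $g$, and:*

*(i) For every $c'$, $\ \max\{\|\Phi c-g\|,\sqrt\lambda\|c\|\}\le\|\Phi c'-g\|+\sqrt\lambda\|c'\|$.*

*(ii) $\max\{\|\Phi c\|,\sqrt\lambda\|c\|\}\le\|\Phi^\top g\|/\sqrt\lambda$.*

*(iii) Suppose $\eta(\|\Phi\|^2+\lambda)\le1$. An exact gradient step on half the objective multiplies the distance to $c$ by at most $1-\eta\lambda$. Starting from zero, $1/(\eta\lambda\delta)$ steps with gradient errors at most $\zeta$ end within $e^{-1/\delta}\|c\|+\zeta/\lambda$ of $c$.*

**Proof.** We have $c=(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top g$. Part (i) compares the objective values at $c$ and $c'$. For (ii), let $S^2=\|\Phi c\|^2+\lambda\|c\|^2$. Then $S^2=\langle c,\Phi^\top g\rangle\le S\|\Phi^\top g\|/\sqrt\lambda$. For (iii), the eigenvalues of $I-\eta(\Phi^\top\Phi+\lambda I)$ lie in $[0,1-\eta\lambda]$, and the errors sum as a geometric series. ∎

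## B Proofs for the Two Phases

### B.1 Initialization

**Proof of Lemma 5.1.** The window length is less than $3D$, so $\mathbb P(\|\xi_j\|>D)\le e^{-D}$ for large $D$.

Let $\phi(\xi)$ list the orthonormal Hermite polynomials of degree at most $q$. It has at most $(3D)^q$ entries, so $\mathbb E\|\phi\|^4=O_q(D^{2q})$. Split the $\xi_j$ into $D$ groups of size $D^{2q+1}$. In each group, the average of $\phi\phi^\top$ has expected squared distance $O_q(1/D)$ from $I$. It is therefore at least $I/2$ with probability at least $1/2$. With probability at least $1-2^{-D}$, some group has this property.

In that case, every $P(\xi)=\sum_{i=1}^q\langle U_i,\xi^{\otimes i}\rangle$ with symmetric $U_i$ satisfies

$$\sum_jP(\xi_j)^2\ge\tfrac12\,\mathbb EP(\xi)^2\gtrsim\sum_i\|U_i\|^2 .$$

The last step holds because Hermite polynomials of degree at most $q$ have coefficients bounded in terms of $q$.

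The map $(U_i)_i\mapsto(P(\xi_j))_j$ is the adjoint of $c\mapsto(\sum_jc_j\xi_j^{\otimes i})_i$. The latter map thus has a right inverse of norm $\lesssim1$ on tuples of symmetric tensors. Finally, $2^{-D}+ne^{-D}\le e^{-D/2}$. ∎

### B.2 Analysis of Phase I

**Proof of Lemma 5.2.** Define $\Phi,\Phi_q:\mathbb R^n\to\mathcal H$ by

$$\Phi c=\sum_jc_j\,\psi(\langle w_j^0,z\rangle),\qquad \Phi_qc=\sum_jc_j\sum_{i=1}^q\frac{\psi_i}{i!}\langle w_j^0,z\rangle^i .$$

Constants vanish in $\mathcal H$, and $\|w_j^0\|\le\tau D$. Taylor's theorem gives

$$\|\Phi\|\lesssim\tau,\qquad \|\Phi-\Phi_q\|\lesssim\tau^{q+1}.\tag{3}$$

Let $\alpha_\nu$ be the ridge solution for $\Phi$, $\lambda_1$ and the target $f_\nu$. By linearity, $\alpha_\nu=\alpha'+\alpha''$, where $\alpha'$ has target $\Pi f_\nu$ and $\alpha''$ has target $f_\nu-\Pi f_\nu$.

*Low degrees.* We have $\|B^{-1}v_\nu\|\le2\kappa_\nu$. Lemma 5.1 provides $c'$ with

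$$\sum_jc_j'\,\xi_j^{\otimes i}=\frac{i!\,\pi_{\nu i}}{\psi_i\tau^i}\,(B^{-1}v_\nu)^{\otimes i}\quad(1\le i\le q),\qquad \|c'\|\lesssim(\kappa_\nu/\tau)^q .$$

Applying $(\tau B)^{\otimes i}$ to the $i$-th identity shows that $\Phi_qc'=\Pi f_\nu$. By (3), $\|\Phi c'-\Pi f_\nu\|\lesssim\tau\kappa_\nu^q$. Since $\sqrt{\lambda_1}=\tau^{q+1/2}$, Lemma A.1(i) gives

$$\max\{\|\Phi\alpha'-\Pi f_\nu\|,\ \sqrt{\lambda_1}\|\alpha'\|\}\lesssim\sqrt\tau\,\kappa_\nu^q .$$

*High degrees.* The function $g=f_\nu-\Pi f_\nu$ has norm at most one and is orthogonal to the range of $\Phi_q$. So $\|\Phi^\top g\|\lesssim\tau^{q+1}$ by (3). Lemma A.1(ii) gives

$$\max\{\|\Phi\alpha''\|,\ \sqrt{\lambda_1}\|\alpha''\|\}\lesssim\sqrt\tau .$$

Together these bounds give $\|\alpha_\nu\|\lesssim(\kappa_\nu/\tau)^q$. Using (3) again,

$$\|\Phi_q\alpha_\nu-\Pi f_\nu\|\lesssim\sqrt\tau\,\kappa_\nu^q\le\sqrt\tau\,\delta^{-q}=\delta^3 .$$

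If a polynomial of degree at most $q$ has degree-$q$ part $\langle U,z^{\otimes q}\rangle$ with $U$ symmetric, its degree-$q$ Hermite component has norm $\sqrt{q!}\,\|U\|$. Applying this to $\Phi_q\alpha_\nu-\Pi f_\nu$ proves (2).

By Lemma 3.1, Phase I is gradient descent on a ridge objective whose minimizer is $\bar A=\sum_\nu a_\nu^*\alpha_\nu^\top$. The step size is admissible by (3). Lemma A.1(iii) gives $\|A-\bar A\|\le e^{-1/\delta}\|\bar A\|+1\le2$, which completes (1). ∎

### B.3 Analysis of Phase II

**Proof of Lemma 5.3.** Let $M$ be the matrix with rows $\mathbb E[y\,z_b]^\top$. By Lemma 3.1 and its proof, $M=\frac12\sum_\nu a_\nu^*v_\nu^\top$. The minimizer of $\|\psi_1AW-M\|^2+\lambda_2\|W\|^2$ is therefore

$$\overline W=\tfrac12\sum_\nu\beta_\nu v_\nu^\top .$$

Lemma A.1(i) with $c'=0$ gives $\|\overline W\|\lesssim\lambda_2^{-1/2}=\tau^q/\delta$.

The gradient of the true loss is

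$$\nabla_{w_j}\ell=-\sum_bA_{bj}\operatorname{Cov}\big(y-f,\ \psi'(\langle w_j,z_b\rangle)\,z_b\big).$$

The standard deviation of $y-f$ is $\lesssim1+\|A\|\|W\|$. Since $\psi''$ is bounded, replacing $\psi'(\langle w_j,z_b\rangle)$ by $\psi_1$ changes the gradient by $\lesssim\|A\|\|W\|(1+\|A\|\|W\|)$. Next, $f$ differs in $L^2$ from its first-order expansion at $W=0$ by $\lesssim\|A\|\|W\|^2$. Replacing $f$ by this expansion changes the gradient by $\lesssim\|A\|^2\|W\|^2$. Hence

$$\big\|\nabla_W\ell-\psi_1A^\top(\psi_1AW-M)\big\|\lesssim\big(\|A\|+\|A\|^2\|W\|\big)\|W\| .\tag{4}$$

Suppose $\|W\|\le\tau/\delta$. Lemma 5.2 then gives

$$\|A\|+\|A\|^2\|W\|\lesssim(\delta\tau)^{-2q}\,\tau/\delta=\lambda_2\delta^3 .$$

So the left side of (4) is at most $\lambda_2\delta^2\|W\|$. The step size is admissible, because $\eta_2(\psi_1^2\|A\|^2+\lambda_2)\lesssim\delta$.

Put $e_t=\|W^t-\overline W\|$ and $\omega=\delta^2\|\overline W\|+\zeta/\lambda_2$, so that $\omega\lesssim\tau^q\delta$. Whenever $\|W^t\|\le\tau/\delta$, Lemma A.1(iii) gives

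$$e_{t+1}\le(1-\eta_2\lambda_2)e_t+\eta_2\lambda_2\delta^2\big(e_t+\|\overline W\|\big)+\eta_2\zeta\le\Big(1-\frac{\eta_2\lambda_2}{2}\Big)e_t+\eta_2\lambda_2\,\omega .$$

Initially $e_0\lesssim\tau$. By induction, $e_t\le\max\{e_0,2\omega\}$, so $\|W^t\|\lesssim\tau$ and the condition $\|W^t\|\le\tau/\delta$ persists. After $T_2$ steps,

$$e_{T_2}\le e^{-1/(2\delta)}e_0+2\omega\lesssim\tau^q\delta.\qquad∎$$

## C Proofs of Kernel Selection

**Proof of Lemma 5.4.** For $w\in\mathbb R^p$ define

$$K_r(w)=\sum_{r'}(G^{-1})_{rr'}\langle w_{r'}^*,w\rangle^d .$$

By (A1), $\|K_r\|\les­sim1$ and $K_r(w_{r'}^*)=\mathbb 1\{r=r'\}$. If $h=0$, take $L_\nu(w)=K_r(w)\langle w_r^*,w\rangle^{q-1-d}$.

Now let $h>0$, and let $\nu=(t,r)$ be inner. For a window-length vector $w$, write $w[t]\in\mathbb R^p$ for its restriction to the patch at offset $t$. Take

$$L_\nu(w)=\frac{w[t]_1\,w[t]_p}{(w_r^*)_1(w_r^*)_p}\;K_r(w[t])\,\langle w_r^*,w[t]\rangle^{q-3-d}.$$

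Its norm is $\lesssim1$ by (A3). A patch at offset $t'\ne t$ misses the first or the last coordinate of the patch at offset $t$. So $L_\nu$ vanishes at $v_{(t',r')}$ for all $r'$. For $t'=t$, its value is $\mathbb 1\{r=r'\}$. ∎

**Proof of Lemma 5.5.** *Upper bound.* Define a homogeneous polynomial of degree $q$ by

$$P(w)=\begin{cases}L_\nu(w)\,\langle v_\nu,w\rangle,&\kappa_\nu=1,\\[3pt] L_\nu(w)\,\langle u,w\rangle/\langle u,v_\nu\rangle,&\kappa_\nu>1.\end{cases}$$

In both cases, $P(v_{\nu'})=\mathbb 1\{\nu=\nu'\}$ and $\|P\|\lesssim1/\delta$. Since $\langle u,w_j^0\rangle=\tau\delta\langle u,\xi_j\rangle$, we also have $|P(w_j^0)|\lesssim\tau^q/\kappa_\nu$.

Define $\beta'\in\mathbb R^n$ by

$$\beta'_j=\frac{\psi_q}{\mu\psi_1}P(w_j^0),\qquad\text{so that}\qquad\|\beta'\|\lesssim\tau^q/\kappa_\nu .$$

Pairing (2) with the coefficient tensor of $P$ gives, for every component $\nu'$,

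$$\big|\psi_1\langle\alpha_{\nu'},\beta'\rangle-\mathbb 1\{\nu=\nu'\}\big|\lesssim\delta^2 .$$

With (1), this yields $\|\psi_1A\beta'-a_\nu^*\|\lesssim\delta^2+\tau^q\lesssim\delta^2$. Now apply Lemma A.1(i), using $\sqrt{\lambda_2}=\delta\tau^{-q}$ and $\kappa_\nu\le1/\delta$:

$$\max\big\{\|\psi_1A\beta_\nu-a_\nu^*\|,\ \delta\tau^{-q}\|\beta_\nu\|\big\}\lesssim\delta^2+\delta/\kappa_\nu\lesssim\delta/\kappa_\nu .\tag{5}$$

This proves the upper bound.

*Lower bound.* By (A2), there is $e\in\mathbb R^N$ with $\|e\|\le D$ and $\langle e,a_{\nu'}^*\rangle=\mathbb 1\{\nu=\nu'\}$. Equation (5) implies $\psi_1\langle A^\top e,\beta_\nu\rangle\ge1/2$. On the other hand, (1) gives

$$\|A^\top e\|\le\|\alpha_\nu\|+2D\lesssim(\kappa_\nu/\tau)^q .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 4.1.** The event of Lemma 5.1 does not involve $u$. On this event, restrict Lemma 5.3 to the central $p$ columns, and recall that $\bar v_\nu=0$ unless $\nu$ is inner. Set $c_\nu=\beta_\nu/(2\tau^q)$ and apply Lemma 5.5. ∎

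## D Proofs of the Restart Scheme

**Proof of Theorem 4.2.** We first assume that every gradient error is at most $\zeta$. Consider three events.

1. The event of Lemma 5.1 holds in every run.
2. For each $r$, some run has $|\langle u,v_{(0,r)}\rangle|\le\delta$.
3. In each run, at most one inner component has $|\langle u,v_\nu\rangle|\le\delta^{3/4}$.

The first event fails with probability at most $Re^{-D/2}$.

For the second, write $u=g/\|g\|$ with $g$ standard Gaussian. For any unit vector $v$,

$$\mathbb P(|\langle u,v\rangle|\le\delta)\ge\mathbb P(|g_1|\le\delta,\ |g_2|\ge1)\ge\delta/10 .$$

So the second event fails with probability at most $m\exp(-\delta^{-1/4}/10)$.

For the third, take distinct inner components $\nu,\nu'$. The polynomial $L_\nu$ equals one at $v_\nu$ and vanishes on the line through $v_{\nu'}$. Its Lipschitz constant on the unit ball is $\lesssim1$. Therefore

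$$\sqrt{1-\langle v_\nu,v_{\nu'}\rangle^2}\gtrsim1.\tag{6}$$

The pair $(\langle g,v_\nu\rangle,\langle g,v_{\nu'}\rangle)$ thus has density $\lesssim1$. Also $\|g\|\le D$, except with probability $e^{-D}$. Hence both inner products with $u$ have absolute value at most $\delta^{3/4}$ with probability $\lesssim\delta^{3/2}$. A union bound over pairs and runs gives failure probability $\lesssim\delta^{1/4}$.

All three events therefore hold with probability at least $1-1/(2D)$. Assume that they do.

*Part (a).* In each run, all inner components except possibly one, say $\nu$, have $\kappa\ge\delta^{-1/4}$. By Theorem 4.1, every row of $\tau^{-q}\widehat W$ is at distance $\lesssim\delta^{1/4}$ from the span of $\bar v_\nu$.

If the output passes the norm test, then $\bar v_\nu\ne0$. Its normalization is at distance $\lesssim\delta^{1/8}$, hence at most $\delta^{1/10}/2$, from one of $\pm\bar v_\nu/\|\bar v_\nu\|$. So step 2 keeps at most one vector for each of the $(2h+1)m$ inner components.

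For each $r$, consider the run provided by the second event. Its exceptional component is $(0,r)$, and $\|c_{(0,r)}\|\gtrsim1$. Since $n\lesssim1$, some row of $\tau^{-q}\widehat W$ has norm $\gtrsim1$, and the run passes the test. Consequently $w_r^*$ is within $2\delta^{1/10}\le\epsilon$ of a kept vector or its negative.

*Part (b).* The last stage is ridge regression onto $f^*$ in $L^2$ modulo constants. Its feature map has norm $\lesssim1$, so the step size is admissible.

As a comparator, attach column $r$ of $A^*$ to the student kernel nearest to $w_r^*$. This output layer has norm $\lesssim1$. Since $\sigma$ is Lipschitz, its prediction error is $\lesssim\delta^{1/10}$. Lemma A.1(i) and (iii) give

$$\sqrt{\operatorname{Var}(\hat f-f^*)}\lesssim\delta^{1/10}+\delta^{1/2}+e^{-1/\delta}\delta^{-1/2}+\zeta/\delta\lesssim\delta^{1/10}.\tag{7}$$

*Part (c).* By (6), distinct teacher kernels cannot share a kept vector, so exactly $m$ vectors are kept. Let $\Delta_r$ be the sum of the two output vectors of $\pm\hat w_r$, minus column $r$ of $A^*$.

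The patches are independent and $q$ is even. Taking the degree-$q$ Hermite component in (7), and then replacing each $w_r^*$ by the nearby $\pm\hat w_r$, gives

$$\Big\|\sum_r\Delta_r\otimes\hat w_r^{\otimes q}\Big\|\lesssim\delta^{1/10}.$$

Pair this with the polynomials $P_r(w)=L_{(0,r)}(w)\langle w_r^*,w\rangle$. The matrix $(P_r(\hat w_{r'}))_{r,r'}$ is at distance $\lesssim\delta^{1/10}$ from the identity. It follows that $\|\Delta_r\|\lesssim\delta^{1/10}$ for all $r$.

*Steps and samples.* The total number of steps is $R(T_1+T_2)+T_3=D^{O(q^3)}$. For two independent examples $(x,y)$ and $(x',y')$, the vector

$$\tfrac12\big(f(x)-y-f(x')+y'\big)\big(\nabla f(x)-\nabla f(x')\big)$$

is an unbiased estimate of $\nabla\ell$, where gradients are taken in the layer being trained.

As long as all earlier gradient errors are at most $\zeta$, the contraction estimates above bound the current iterate by $D^{O(q^3)}$. The estimate then has second moment $D^{O(q^3)}$. By Chebyshev's inequality and a union bound over the steps, fresh batches of size $D^{O(q^3)}$ keep all errors below $\zeta$, except with probability $1/(2D)$. ∎

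**Proof of Corollary 4.3.** We use the standard leave-one-out argument (Anderson et al., 2014; Bhaskara et al., 2014). The inequality of Carbery and Wright (2001) states that, for an absolute constant $C_1$, every nonzero polynomial $P$ of degree at most $d$ in a standard Gaussian vector satisfies

$$\mathbb P\big(|P|\le t\,\|P\|_{L^2}\big)\le C_1d\,t^{1/d}\qquad(t>0).$$

Let $\tilde w_1,\dots,\tilde w_m$ be the perturbed kernels. Fix $r$ and condition on the others. The symmetric tensors of order $d$ form a space of dimension at least $m$. So some unit symmetric tensor $U$ is orthogonal to all $\tilde w_{r'}^{\otimes d}$ with $r'\ne r$.

As a polynomial in the standardized perturbation, $\langle U,\tilde w_r^{\otimes d}\rangle$ has top-degree tensor $\rho^dU$, and hence $L^2$ norm at least $\rho^d$. Except with probability $\theta/8$, every $\tilde w_r^{\otimes d}$ is therefore at distance at least $(\rho\theta/(8C_1dm))^d$ from the span of the others. The smallest singular value of the matrix with these columns is at least this distance divided by $\sqrt m$.

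The columns of $H^*$ are perturbed independently. The bound on $k$ ensures that there are no more columns than rows, so the same argument applies to $H^*$ with $d=1$. Gaussian anti-concentration bounds the first and last entries of the kernels from below, and Gaussian tails bound all weights from above. Each of these three estimates holds with polynomial bounds, except with probability $\theta/8$.

Finally, normalize the kernels and move their norms into the output layer. This changes the bounds only by polynomial factors. Thus (A1)–(A3) hold with probability at least $1-\theta/2$, for some $D\ge\max\{1/\epsilon,2/\theta\}$ that is polynomial in the stated parameters. Theorem 4.2 completes the proof. ∎

## E Proof of Converging to a Mixture

**Proof of Theorem 4.4.** Lemmas 5.1–5.3 do not use (A1)–(A3). Here $a^*_{(0,r)}=\gamma_ra$. By linearity of ridge regression, $\beta_{(0,r)}=\gamma_r\beta$ for a single vector $\beta$. Lemma 5.3 gives

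$$\Big\|W-\tfrac12\,\beta\Big(\sum_r\gamma_rw_r^*\Big)^{\!\top}\Big\|\lesssim\tau^q\delta .$$

Every row of $W$, including the returned one, satisfies the claimed bound. ∎
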